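# Blind Data Detection in Massive MIMO with $K^{4/3}$ Antennas via Spectral Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind data detection avoids the pilot overhead of massive MIMO. At a constant sparsity level, however, the best guarantees for separating $K$ users in polynomial time require about $K^2$ antennas or $K^2$ symbols per frame. We show that the spread of the users' received powers breaks this barrier. When the powers are evenly spread, a parameter-free polynomial-time receiver detects every QPSK symbol exactly with $\tilde O(K^{4/3})$ antennas and $\tilde O(K^{4/3})$ symbols. It tolerates noise within a polylogarithmic factor of the limit for coherent detection. For data on the Stiefel manifold, $\tilde O(K^{4/3})$ antennas suffice even with frames of length $K$. The receiver confines each user to a short window of sample eigenvectors, without any spectral gap, and applies fourth-order statistics inside that window. Over the class of power profiles that we treat, any smaller exponent would break the quadratic barrier for equal powers. We also prove that low-degree polynomial estimators remain subject to the quadratic barrier when the powers are spread.

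## I. Introduction

Coherent detection of $K$ users normally spends $K$ pilot symbols in each coherence block. Blind detection instead factorizes the received signal into a channel matrix and a data matrix. Zhang, Yuan and Zhang [2] showed that the angular sparsity of massive MIMO channels makes this possible. The central question is how many antennas $M$ and symbols $T$ an *efficient* blind receiver needs.

Xue, Shen, Lau, Zhang and Letaief [1] combined channel sparsity with the near-orthogonality of the users' data, which they called data concentration. They showed that the global maximizer of an $\ell_3$ objective is close to the data when $M=\tilde O(K^{5/2})$. Their algorithm is guaranteed only to reach a stationary point. The related $\ell_4$ objective [3] is now known to have no spurious local maxima in the infinite-sample limit [4].

For finite samples, two families of methods meet the same obstacle. The first uses non-Gaussianity. The constant modulus algorithm of [5] uses $K^2$ symbols. For independent component analysis, Auddy and Yuan [6] give an efficient estimator from about $K^2$ samples, together with low-degree evidence that this order is necessary. The second family uses differences in received power [7], [8]. Bi et al. [9] prove that Gaussian sources distinguished by a single variance ratio also need order $K^2$ samples.

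In this paper, we show that the two resources together need only $K^{4/3}$. Large-scale fading, which [1] assumes known and normalizes away, thus reduces the cost of detection. The main contributions are as follows.

- **Exact Detection below the Quadratic Barrier:** We give a polynomial-time receiver and a sufficient condition for its success that applies to every bounded power profile. For evenly spread powers and a sparse channel, the condition reads $\min(M,T)^2\max(M,T)\gtrsim K^4$ and $\min(M,T)\gtrsim K$, up to logarithmic factors.

- **Spectral Localization without a Gap:** Each user lies almost entirely in the span of a short run of consecutive sample eigenvectors. We recover that user although the run also contains fragments of many others.

- **Limits of Efficient Detection:** A reduction shows that the exponent $4/3$ is optimal over a natural class of profiles, unless equal-power detection is possible with an exponent below $2$. We also prove a quadratic lower bound for low-degree estimators under every distribution of powers.

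Hybrids of second-order and higher-order separation have been used before in fixed dimension [10]. Our localization proof uses the resolvent method of random matrix theory, and related eigenvector phenomena appear in [11]–[13]. Cumulant matrices and their random contractions are established tools [6], [14], [15]. What is new is the subquadratic guarantee and the analysis of gapless windows that gives it.

Section II describes the model, and Section III states the main results. Section IV presents the receiver. Section V concludes, and the proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\operatorname{dist}(u,v)=\min_\phi\|u-e^{i\phi}v\|$. The constants $c,C$, and those in $O(\cdot)$, depend only on the fixed parameters $\theta,\Gamma$ below. The notation $\tilde O$ hides powers of $\ln K$.

## II. System Model

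### A. Signal Model

As in [1], the received payload in the angular domain is
$$Y=HDX+\sigma Z\in\mathbb C^{M\times T}.\tag{1}$$
The entries of $H\in\mathbb C^{M\times K}$ are independent copies of $bg/\sqrt\theta$, where $b\sim\mathrm{Ber}(\theta)$ and $g\sim\mathcal{CN}(0,1)$ are independent. The sparsity level $\theta\in(0,1]$ is fixed, and $\theta=1$ is Rayleigh fading. The noise $Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and $H,X,Z$ are independent.

The matrix $D=\operatorname{diag}(d_1,\dots,d_K)$ holds the received amplitudes, or *gains*. They are deterministic, unknown to the receiver, and lie in a fixed interval $[1,\Gamma]$.

We consider two data models, which correspond to the simulations and to the theorems of [1].

- **QPSK model.** The entries of $X\in\mathbb C^{K\times T}$ are i.i.d. uniform on $\{\pm1,\pm i\}$. As in [1], each user also sends a header consisting of the reference symbol $1$ and a user ID of $\lceil\log_4K\rceil$ symbols.
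- **Stiefel model.** $X$ is any fixed matrix with $XX^H=TI_K$, and $\theta<1$.

### B. Spread of the Gains

**Definition 1.** (Spread gains) Let $0<\eta\le1$ and $B\ge\sqrt K$. The gains are *$(B,\eta)$-spread* if every interval of length $\eta$ contains at most $B$ of them. They are *evenly spread* if, for a constant $A_0\ge1$, they are $(A_0K\eta,\eta)$-spread for all $\eta\in[K^{-1/2},1]$.

*Remark 2.* Independent gains with uniformly bounded densities are evenly spread with probability $1-e^{-\Omega(\sqrt K)}$. This follows from the Chernoff bound on cells of length $K^{-1/2}$. Hence any profile becomes evenly spread if each user scales its whole frame by a private uniform factor in $[1,2]$.

### C. A Common Sample Model

Take a block of columns of $Y$. This is the whole payload in the Stiefel model, and one of its two halves in the QPSK model.

We *sample along antennas* in the Stiefel model, and in the QPSK model when $\theta<1$ and $M>T$. The samples are then the transposed rows of the block, and we set $n=M$. Otherwise we *sample along time*: the samples are the columns, and $n=T$.

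Let $p$ be the length of a sample. After division by $\sqrt p$, the samples have the form
$$y_i=\sum_{k=1}^K d_ks_{ik}v_k+z_i,\qquad z_i\sim\mathcal{CN}(0,\sigma^2I_p/p).\tag{2}$$
Along antennas, $\sqrt p\,v_k$ is the data of user $k$ and the $s_{ik}$ are channel coefficients. Along time the roles are exchanged. The kurtosis $\kappa=\mathbb E|s_{ik}|^4-2$ equals $2/\theta-2$ in the first case and $-1$ in the second, so it is nonzero.

Finally, put $N=\min(M,T)$ in the QPSK model and $N=M$ in the Stiefel model.

## III. Blind Detection below the Quadratic Barrier

### A. Problem Formulation

The receiver must recover the nearly orthonormal vectors $v_k$ in (2). Two conventional approaches are available.

- **Eigenvector approach.** Neighboring gains differ by about $1/K$, while the sample covariance couples two users with strength about $N^{-1/2}$. Resolving single users takes $N\approx K^2$.
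- **Cumulant approach.** Efficient fourth-order methods use about $r^2$ samples in dimension $r$. With $r=K$, this is again $K^2$.

We ask less of the eigenvectors: they need only confine each user to a window containing about $B$ users. Heuristically, the energy that leaks out of a window of width $\eta$ is
$$\frac1N\sum_{j:\,|d_j-d_k|>\eta}\frac1{(d_j-d_k)^2}\lesssim\frac{B}{N\eta^2}.$$
The cumulant step then costs $B^2$ samples. With $B=K\eta$, the two costs balance at $\eta=K^{-1/3}$, where both equal $K^{4/3}$. A perturbation bound in spectral norm would give width $\sqrt{K/N}$, and only the exponent $3/2$.

### B. Theoretical Analysis for Achievability

**Theorem 3.** (Blind data detection with spread gains) Let $K$ be sufficiently large, $M,T\le K^{10}$ and $\lambda\ge\ln K$. Suppose that the gains are $(B,\eta)$-spread and
$$N\ge\lambda^{60}\frac{B}{\eta^2},\qquad n\ge\lambda^{60}B^2,\qquad \sigma^2\le\lambda^{-60}\min(M,T).\tag{3}$$
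Algorithm 1 runs in polynomial time, and with probability at least $1-K^{-1}$ the following holds.

1. In the QPSK model, it detects all $KT$ symbols exactly and assigns them to the correct users.
2. In the Stiefel model, it returns unit vectors $w_1,\dots,w_K$ such that, after a permutation, $\operatorname{dist}(w_k,X_{k,:}^T/\sqrt T)\le1/\lambda$ for every $k$.

*Proof:* See Appendix D. ∎

**Corollary 4.** (The exponent $4/3$) For evenly spread gains and large $K$, the first two conditions in (3) hold with $\lambda=\ln K$ and a suitable pair $(B,\eta)$ whenever
$$N\ge K\ln^{200}K,\qquad N^2n\ge K^4\ln^{200}K.$$
In particular, $M=T=\tilde O(K^{4/3})$ suffices in the QPSK model, for every $\theta\in(0,1]$. In the Stiefel model, $M=\tilde O(K^{4/3})$ suffices even when $T=K$.

*Proof:* See Appendix D. ∎

*Remark 5.* Even with the channel and all other users' symbols known, exact detection requires $\sigma^2=O(M)$. For $T\ge M$, the noise condition in (3) is therefore optimal up to logarithmic factors. At $M=T=\tilde O(K^{4/3})$, it allows the total SNR per antenna to vanish like $K^{-1/3}$. The bound $M,T\le K^{10}$ serves only to absorb logarithms, and the logarithmic exponents are not optimized.

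### C. Theoretical Analysis for Computational Limits

Theorem 3 handles every $(3K^{2/3},K^{-1/3})$-spread profile with $M=T=\tilde O(K^{4/3})$. Improving this exponent would improve the equal-gain problem.

**Theorem 6.** (Conditional optimality) Consider the QPSK model with $\Gamma=2$, and let $0<\gamma<4/3$. Suppose that a polynomial-time receiver recovers $X$ up to phase and permutation from the payload when $M=T=\lceil K^\gamma\rceil$. Suppose that it succeeds with probability $1-o(1)$ uniformly over $(3K^{2/3},K^{-1/3})$-spread profiles. Then, at the same noise level, $K'$ equal-gain users can be detected in polynomial time with $M=T=O(K'^{\,3\gamma/2})$, where $3\gamma/2<2$.

*Proof:* See Appendix E. ∎

One might suspect that unequal gains make the problem easier for ordinary moment methods too. The next result rules this out in the low-degree estimation framework of [16]. To remove the phase and permutation ambiguity, we use the target
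$$\tau=\frac1{\sqrt K}\sum_{k=1}^KX_{k1}\bar X_{k2}X_{k3}\bar X_{k4}.$$
It has mean $0$ and variance $1$, so the trivial estimator has mean squared error $1$.

**Theorem 7.** (Quadratic barrier for low-degree estimators) In the QPSK model with $T\ge4$, let the gains be i.i.d. from any law on $[1,\Gamma]$, and let $\sigma\ge0$. Every polynomial $f$ of degree at most $\nu\ge1$ in the real and imaginary parts of $Y$ satisfies
$$\mathbb E|f(Y)-\tau|^2\ \ge\ 1-(C\nu)^{24}\,\frac{\sqrt{M+T}}{K}.$$

*Proof:* See Appendix F. ∎

*Remark 8.* Take gains uniform on $[1,2]$, with $M=T=\tilde O(K^{4/3})$ and $\sigma$ satisfying (3). Even without the header, Algorithm 1 recovers each data row up to a fourth root of unity, so it computes $\tau$ exactly with probability $1-o(1)$. Yet every polynomial of degree at most $K^{1/73}$ has error at least $1-o(1)$. Such polynomials cannot distinguish the gain law from one with few levels, whereas an eigendecomposition can. Other failures of low-degree predictions are known [19]–[21]. Here the failure occurs in a standard communication model with strong Gaussian noise.

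## IV. A Parameter-free Polynomial-time Algorithm

The receiver knows $K$ and the sampling direction. It does not use $D$, $B$, $\eta$, $\sigma$ or the value of $\kappa$.

Let $J=\lceil\log_2K\rceil$. Split the samples into batches $0,\dots,J+1$ of the largest possible common even size $m$. The three lemmas below assume the hypotheses of Theorem 3 and use $\varepsilon=\lambda^{-12}$. Each holds with probability $1-O(K^{-2})$.

### A. Derivation of the Algorithm

**Step 1: Localize the users.** Let $F\in\mathbb C^{p\times m}$ have the samples of batch $0$ as columns, divided by $\sqrt m$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $FF^H$, with orthonormal eigenvectors $q_j$. A *window* is a matrix $Q=[q_a,\dots,q_b]$ with $1\le a\le b\le K$.

**Lemma 9.** (Spectral localization) For every $k$ there are $x_k=d_k^2+O(\varepsilon)$ and a window $Q$ with at most $C\lambda B$ columns such that $\|Q^Hv_k\|^2\ge1-C\varepsilon$. All eigenvalues of this window lie within $\varepsilon$ of $x_k$.

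*Proof:* See Appendix B. ∎

**Step 2: Separate within each window.** For a window $Q$ with $r$ columns, multiply the samples by $Q^H$ and group each batch into disjoint pairs $(y,y')$. For a Hermitian $W\in\mathbb C^{r\times r}$, let $\widehat{\mathcal C}_t(W)$ be the average over the pairs of batch $t$ of
$$\xi(W)=(y^HWy-y'^HWy')\,yy^H-\tfrac12\big(yy^HWy'y'^H+y'y'^HWyy^H\big).\tag{4}$$
Draw a Gaussian Hermitian *seed* $W_0$, normalized so that $\operatorname{tr}(AW_0)\sim\mathcal N(0,\|A\|_F^2)$ for Hermitian $A$. Iterate
$$W_t=\widehat{\mathcal C}_t(W_{t-1}),\qquad t=1,\dots,J.\tag{5}$$
The resulting *candidate* is $Q$ times a unit eigenvector of $W_J$ whose eigenvalue has the largest modulus. We use $K^2$ independent seeds for each window.

**Lemma 10.** (Every user yields a candidate) For every $k$, some candidate $w$ satisfies $\operatorname{dist}(w,v_k)\le C\lambda^{-4}$.

*Proof:* See Appendix C. ∎

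**Step 3: Select the users.** Using the unprojected pairs of batch $J+1$, assign to each candidate
$$\operatorname{score}(w)=\frac{\big|\operatorname{average}\big(|w^Hy|^4-2|w^Hy|^2|w^Hy'|^2\big)\big|}{\|F^Hw\|^4}.\tag{6}$$
Scan the candidates in decreasing order of score. Keep a candidate if its inner product with each kept vector has modulus below $1/2$. Stop when $K$ vectors are kept.

**Lemma 11.** (Selection) After a permutation, the kept vectors satisfy $\operatorname{dist}(w_k,v_k)\le C\lambda^{-2}$ for all $k$.

*Proof:* See Appendix D. ∎

### B. Symbol Detection and Ambiguity Resolution

In the QPSK model, Steps 1–3 are run on each half $Y'$ of the payload. Each kept vector $w$ gives a unit combiner $\hat h$. Along time, $\hat h=w$. Along antennas, $\hat h=Y'\bar w/\|Y'\bar w\|$.

Pair the combiners from the two halves whose inner products have modulus above $1/2$. Rotate one member of each pair to make the inner product positive. Apply each combiner to the *other* half, and apply one member of each pair to the header.

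Divide each output stream by its reference output and round to the nearest QPSK symbol. The detected IDs give the user labels. If no header is sent, divide by the first payload output instead.

> **Algorithm 1: Windowed cumulant receiver**
>
> 1. Compute the top $K$ eigenvectors of $FF^H$.
> 2. For every window, run (5) from $K^2$ independent seeds.
> 3. Select $K$ candidates using (6). In the Stiefel model, return them.
> 4. In the QPSK model, run lines 1–3 on both halves and detect as described above.

### C. Computational Complexity

There are at most $K^2$ windows. One seed costs $O(nK^2)$ operations in the coordinates of the top $K$ eigenvectors. Counting eigendecompositions at cubic cost, the total is $O(nK^6+MT\min(M,T))$.

## V. Conclusions

We have shown that spread received powers lower the number of antennas and symbols sufficient for efficient blind detection from $\tilde O(K^2)$ to $\tilde O(K^{4/3})$. Detection is exact, and the noise tolerance is nearly that of a coherent receiver.

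The results are asymptotic, with large logarithmic factors, and we report no simulations. Theorem 6 concerns a class of profiles that allows clusters of equal gains. Whether $4/3$ is optimal for equally spaced gains remains open, as does the extension to off-grid multipath channels.

## Appendix

### A. Standard Estimates

Below, "w.h.p." means with probability $1-O(K^{-200})$. Every union bound is over $O(K^{30})$ events. Call a random variable *standard* if it is distributed as an entry of $H$, a QPSK symbol, or $\mathcal{CN}(0,1)$. We use three known facts.

**(F1)** If $\chi$ has independent standard entries, then for every matrix $A$ and $s\ge2$,
$$\|\chi^HA\chi-\operatorname{tr}A\|_{L^s}\le Cs\|A\|_F.$$
This is the Hanson–Wright inequality [22, Thm. 6.2.1] applied to real and imaginary parts. For QPSK entries, first rotate by $\pi/4$. For channel entries, condition on the Bernoulli factors and apply Hoeffding's inequality to the conditional mean.

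**(F2)** If $\sqrt m\,U\in\mathbb C^{m\times K}$ has independent standard entries and $m\ge K$, then $\|U^HU-I\|\le C\sqrt{K/m}$ with probability at least $1-2e^{-K}$. A standard Gaussian $p\times m$ matrix has norm at most $C(\sqrt p+\sqrt m)$ with probability at least $1-2e^{-m}$ [22, Thms. 4.6.1 and 4.4.5].

**(F3)** For i.i.d. Hermitian $r\times r$ matrices $\xi_1,\dots,\xi_m$ and $s\ge2\ln(3r)$,
$$\bigg\|\,\Big\|\frac1m\sum_i\xi_i-\mathbb E\xi_1\Big\|\,\bigg\|_{L^s}\le C\sqrt{\frac{s\|\mathbb E\xi_1^2\|}{m}}+Cs\,m^{1/s-1}\big\|\,\|\xi_1\|\,\big\|_{L^s}.$$
This follows from [23, Thm. A.1] by symmetrization.

We use (F1) and (F3) with $s=200\ln K$ and Markov's inequality.

In Appendices A–C, replace $\eta$ by $\varepsilon\eta$. The gains remain $(B,\eta)$-spread, and now $\eta\le\varepsilon$. Put $N_0=\min(p,m)$ in the QPSK model and $N_0=m$ in the Stiefel model. Since $m\ge n/(C\lambda)$, condition (3) and the pigeonhole principle give
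$$N_0\ge\frac{\lambda^2B}{(\varepsilon\eta)^2},\qquad m\ge\lambda^{58}B^2,\qquad K\le\frac{\Gamma B}{\eta}.\tag{7}$$

Write $F=VDU^H+\tilde Z$, where $V=[v_1,\dots,v_K]$ and $\sqrt m\,U$ has independent standard entries. By (F2), (3) and (7), w.h.p.
$$\|U^HU-I\|\le\varepsilon,\quad\|V^HV-I\|\le\varepsilon,\quad\|\tilde Z\|\le\varepsilon,\quad\sigma^2/p\le\varepsilon.\tag{8}$$
Thus $FF^H=VD^2V^H+O(\varepsilon)$. Also, $\mu_j\in[1-C\varepsilon,\Gamma^2+C\varepsilon]$ for $j\le K$, and $\mu_j\le\varepsilon^2$ for $j>K$.

A unit vector $w\in\operatorname{span}(q_1,\dots,q_K)$ equals $Fu$ for some $\|u\|\le2$. Therefore
$$\|w-VV^Hw\|\le C\varepsilon.\tag{9}$$

### B. Proof of Lemma 9

For $\zeta=x+i\eta$ with $x\in[1/2,\Gamma^2+1]$, define
$$R=(\zeta-FF^H)^{-1},\qquad\beta=\frac\zeta m\operatorname{tr}(\zeta-F^HF)^{-1}=1+\frac1m\sum_j\frac{\mu_j}{\zeta-\mu_j}.$$
Set $\alpha=p/\operatorname{tr}R$ in the QPSK model and $\alpha=\zeta-\beta\sigma^2/p$ in the Stiefel model.

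By (7), $K/(N_0\eta)\le\varepsilon$. The eigenvalue bounds after (8) then give
$$\alpha=\zeta+O(\varepsilon),\quad\beta=1+O(\varepsilon),\quad\operatorname{Im}\alpha\ge\eta,\quad\operatorname{Im}\beta\le0.\tag{10}$$
In the QPSK model, the third inequality follows from $-\operatorname{Im}(\operatorname{tr}R/p)\ge\eta|\operatorname{tr}R/p|^2$, which is Cauchy–Schwarz.

**Step 1: A formula for each user.** We claim that, uniformly in $k$ and $x$,
$$\frac1{v_k^HRv_k}=\alpha-d_k^2\beta+O(\varepsilon\eta).\tag{11}$$

Consider the QPSK model first. Write $F=F_0+d_kv_ku_k^H$, where $u_k$ is column $k$ of $U$. Then $F_0,v_k,u_k$ are independent. Let $z=\sqrt\zeta$ lie in the first quadrant, so that $\operatorname{Im}z\ge c\eta$. Put
$$\mathcal R=\begin{pmatrix}z&-F\\-F^H&z\end{pmatrix}^{-1},\quad\Omega=\begin{pmatrix}v_k&0\\0&u_k\end{pmatrix},\quad\Lambda=\begin{pmatrix}0&d_k\\d_k&0\end{pmatrix}.$$
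The diagonal blocks of $\mathcal R$ are $zR$ and $z(\zeta-F^HF)^{-1}$. Define $\mathcal R_0$ in the same way from $F_0$, and let $\mathcal M=\Omega^H\mathcal R_0\Omega$.

When $\|\tilde Z\|\le\varepsilon$, at most $K$ singular values of $F_0$ exceed $\varepsilon$. Condition on an $F_0$ with this property. Each block of $\mathcal R_0$, of size $a\times b$ say, has Frobenius norm at most $C(\sqrt{\min(a,b)}+\sqrt K/\eta)$. By (F1), each entry of $\mathcal M$ is w.h.p. within
$$C\lambda\Big(\frac1{\sqrt{N_0}}+\frac{\sqrt K}{N_0\eta}\Big)\le C\varepsilon\eta$$
of its conditional mean. Here we used (7) and $B\ge\sqrt K$.

The off-diagonal means vanish, and the diagonal means are normalized block traces of $\mathcal R_0$. The matrix $\mathcal R-\mathcal R_0$ has rank at most $2$ and norm at most $C/\eta$. Replacing $\mathcal R_0$ by $\mathcal R$ therefore changes these traces by at most $C/(N_0\eta)\le\varepsilon\eta$. Hence
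$$\mathcal M=\operatorname{diag}(z/\alpha,\ \beta/z)+O(\varepsilon\eta).$$
The quadratic forms and normalized traces are $C\eta^{-2}$-Lipschitz in $x$. A grid of mesh $\varepsilon\eta^3\ge K^{-20}$ thus makes this estimate uniform in $x$.

The resolvent identity gives $(\mathcal M^{-1}-\Lambda)\,\Omega^H\mathcal R\Omega=I$, and
$$\mathcal M^{-1}-\Lambda=\begin{pmatrix}\alpha/z&-d_k\\-d_k&z/\beta\end{pmatrix}+O(\varepsilon\eta).$$
The $(1,1)$ entry of $\Omega^H\mathcal R\Omega$ is $z\,v_k^HRv_k$. Taking a Schur complement proves (11).

In the Stiefel model, take instead $F_0=(I-v_kv_k^H)F$. Write $F=F_0+\tilde d_kv_ku^H$, where $\tilde d_k^2=d_k^2+\sigma^2/p$ and $\tilde d_ku=d_ku_k+\tilde Z^Hv_k$. Since $V$ has orthonormal columns, $u$ is independent of $F_0$. Its entries are independent with variance $1/m$.

Now $F_0^Hv_k=0$, so $\mathcal M_{11}=1/z$ and the off-diagonal entries of $\mathcal M$ vanish exactly. The estimate $\mathcal M_{22}=\beta/z+O(\varepsilon\eta)$ follows as above. The Schur complement gives $1/(v_k^HRv_k)=\zeta-\tilde d_k^2\beta+O(\varepsilon\eta)$, which is (11).

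**Step 2: Eigenvalues do not accumulate.** Let $x_*=\operatorname{Re}\alpha/\operatorname{Re}\beta$. Taking real and imaginary parts in (11) and using (10),
$$|v_k^HRv_k|\le\frac{C}{\eta+|d_k^2-x_*|}.$$
Each interval of length $\eta$ contains at most $B$ of the numbers $d_k^2$. Summing over such intervals gives $\sum_k|v_k^HRv_k|\le C\lambda B/\eta$.

On the other hand,
$$-\operatorname{Im}\sum_kv_k^HRv_k=\eta\sum_j\frac{\|V^Hq_j\|^2}{|\zeta-\mu_j|^2},$$
and $\|V^Hq_j\|^2\ge1/2$ for $j\le K$ by (9). Therefore
$$\sum_{j\le K}\frac1{|\zeta-\mu_j|^2}\le\frac{C\lambda B}{\eta^2}\le\varepsilon N_0.\tag{12}$$
In particular, at most $C\lambda B$ eigenvalues lie in $[x-\eta,x+\eta]$.

**Step 3: Localization.** By (12),
$$-\operatorname{Im}\beta=\frac\eta m\sum_j\frac{\mu_j}{|\zeta-\mu_j|^2}=O(\varepsilon\eta).$$
In the QPSK model, (12) also gives $-\operatorname{Im}(\operatorname{tr}R/p)=\eta(|\zeta|^{-2}+O(\varepsilon))$. In both models, it follows that $\operatorname{Im}\alpha=\eta(1+O(\varepsilon))$.

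The function $\operatorname{Re}(\alpha-d_k^2\beta)$ is continuous in $x$ and equals $x-d_k^2+O(\varepsilon)$. It therefore vanishes at some $x_k=d_k^2+O(\varepsilon)$. At this point, (11) reads $1/(v_k^HRv_k)=i\eta(1+O(\varepsilon))$. Hence
$$\sum_j|q_j^Hv_k|^2\,\frac{\eta^2}{(x_k-\mu_j)^2+\eta^2}\ge1-C\varepsilon.$$

The weights $|q_j^Hv_k|^2$ sum to at most $1+\varepsilon$. The fraction is at most $1$, and at most $1/2$ when $|\mu_j-x_k|>\eta$. The latter indices thus carry total weight $O(\varepsilon)$. The remaining indices are consecutive, lie in $\{1,\dots,K\}$, and number at most $C\lambda B$. They form the required window. ∎

### C. Proof of Lemma 10

Condition on $V$ and batch $0$. Fix $k$ and its window $Q$ from Lemma 9, with $r\le\min(K,C\lambda B)$ columns. Put $a_j=d_jQ^Hv_j/\sqrt{x_k}$ and $a=a_k/\|a_k\|$. By Lemma 9 and (8),
$$\sum_ja_ja_j^H\preceq(1+C\varepsilon)I,\qquad\|a_k\|^2\ge1-C\varepsilon.$$
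Consequently $\sum_{j\ne k}|a_j^Ha|^2\le C\varepsilon$. Also $\|Qa-v_k\|\le C\sqrt\varepsilon$.

Since $\mathbb Es_{ij}=\mathbb Es_{ij}^2=0$, expanding fourth moments in (4) gives $\mathbb E\xi(W)=\kappa x_k^2\,\mathcal C(W)$, where
$$\mathcal C(W)=\sum_j(a_j^HWa_j)\,a_ja_j^H.$$
Dividing each $\widehat{\mathcal C}_t$ by $\kappa x_k^2$ does not change the candidate, and we do so from now on.

**Step 1: The exact iteration.** Let $|W|_*=\max_j|a_j^HWa_j|$. The bounds on the $a_j$ imply
$$\|\mathcal C(W)\|\le(1+C\varepsilon)|W|_*,\qquad|W|_*\le(1+C\varepsilon)\|W\|,$$
$$\|\mathcal C(aa^H)-aa^H\|\le C\varepsilon,\qquad\|\mathcal C(W)a\|\le(1+C\varepsilon)|a^HWa|+C\sqrt\varepsilon\,|W|_*.$$
Since $J\varepsilon\to0$, iterating these bounds gives, for $1\le t\le J$,
$$\max\big(\|\mathcal C^t(W)\|,\,|\mathcal C^t(W)|_*\big)\le1.01|W|_*,\qquad\|\mathcal C^J(aa^H)-aa^H\|\le CJ\varepsilon.\tag{13}$$
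If $a^HWa=0$, it also gives
$$\|\mathcal C^J(W)a\|\le CJ\sqrt\varepsilon\,|W|_*.\tag{14}$$

**Step 2: A good seed.** Write $W_0=g\,aa^H+W_\perp$, where $g=a^HW_0a\sim\mathcal N(0,1)$ is independent of $W_\perp$. Put $L=\sqrt{\ln K}$, and call the seed *good* if
$$1.8L\le g\le1.9L,\qquad|W_\perp|_*\le1.5L,\qquad\|W_\perp\|_F\le2r.$$
The first event has probability at least $K^{-1.7}$. The second has probability $1-o(1)$, since each $a_j^HW_\perp a_j$ is a centered Gaussian of variance at most $1+C\varepsilon$. The third has probability at least $3/4$, since $\mathbb E\|W_\perp\|_F^2\le r^2$.

A seed is thus good with probability at least $K^{-1.7}/2$. W.h.p. one of the $K^2$ seeds is good, and we fix the first such seed.

**Step 3: Sampling error.** Each projected sample is the image of a vector of independent standard entries under a matrix of norm $O(1)$. For fixed $W$ and a unit vector $u$, (F1) gives the following $L^s$ bounds:

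- $Cs\|W\|_F$ for $y^HWy-y'^HWy'$ and for $y^HWy'$;
- $Csr$ for $\|y\|^2$, and $Cs$ for $|u^Hy|^2$.

By Hölder's inequality,
$$\big\|\,\|\xi\|\,\big\|_{L^s}\le Cs^2r\|W\|_F,\quad\mathbb E\|\xi u\|^2\le Cr\|W\|_F^2,\quad\|u^H\xi u\|_{L^s}\le Cs^2\|W\|_F.$$

Let $\Delta_t=W_t-\mathcal C(W_{t-1})$. Batch $t$ is independent of $W_{t-1}$, so (F3) applies to $\xi(W_{t-1})$ and to each scalar $a_j^H\xi(W_{t-1})a_j$. Using $m\ge\lambda^{58}B^2$, we obtain
$$\|\Delta_t\|\le C\lambda^3\sqrt{\frac rm}\,\|W_{t-1}\|_F\le\frac{\varepsilon\|W_{t-1}\|_F}{\sqrt r},\qquad|\Delta_t|_*\le\frac{C\lambda^3\|W_{t-1}\|_F}{\sqrt m}\le\frac{\varepsilon\|W_{t-1}\|_F}{r}.\tag{15}$$

We show by induction that
$$|W_t|_*\le\lambda,\qquad\|W_t\|_F\le4\lambda\sqrt r+2^{1-t}r.\tag{16}$$
This holds at $t=0$, since $|W_0|_*\le4L$ and $\|W_0\|_F\le2r+2L$. Suppose that it holds before time $t$. Then (15) gives $|\Delta_i|_*\le6\lambda\varepsilon$ for $i\le t$. From
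$$W_t=\mathcal C^t(W_0)+\sum_{i=1}^t\mathcal C^{t-i}(\Delta_i)$$
and (13), we get $|W_t|_*\le1.01(4L+6J\lambda\varepsilon)\le\lambda$. Moreover,
$$\|W_t\|_F\le\sqrt r\,\big(\|\mathcal C(W_{t-1})\|+\|\Delta_t\|\big)\le2\lambda\sqrt r+\varepsilon\|W_{t-1}\|_F.$$
This completes the induction.

Since $2^J\ge r$, (15) and (16) give $\|\Delta_J\|\le6\lambda\varepsilon$. Each earlier error passes through $\mathcal C$ at least once, so (13) controls it. Hence $\|W_J-\mathcal C^J(W_0)\|\le CJ\lambda\varepsilon$.

**Step 4: The leading eigenvector.** By (13), (14) and Step 3, $W_J=g\,aa^H+A$ with
$$\|A\|\le1.6L,\qquad\|Aa\|\le C\lambda^2\sqrt\varepsilon=C\lambda^{-4}.$$
Let $(\mu,u)$ be an eigenpair of $W_J$ of largest modulus, with $\|u\|=1$. Then $|\mu|\ge a^HW_Ja\ge1.7L$. With $P=I-aa^H$,
$$\mu Pu=PAPu+(a^Hu)PAa.$$
Thus $\|Pu\|\le\|Aa\|/(0.1L)\le C\lambda^{-4}$, and $\operatorname{dist}(Qu,v_k)\le C\lambda^{-4}$. ∎

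### D. Proofs of Lemma 11, Theorem 3 and Corollary 4

*Proof of Lemma 11.* For a candidate $w$, put $c=DV^Hw$. By (8) and (9),
$$\|F^Hw\|=\|c\|+O(\varepsilon),\qquad1/2\le\|c\|\le C,\qquad w=VD^{-1}c+O(\varepsilon).$$
Given $V$, the at most $K^4$ candidates are independent of batch $J+1$. The average in (6) is the case $r=1$ of (4), with mean $\kappa\sum_j|c_j|^4$. By (F3), all candidates satisfy
$$\operatorname{score}(w)=|\kappa|\,\frac{\sum_j|c_j|^4}{\|c\|^4}+O(\varepsilon).$$

By Lemma 10, each user has a nearby candidate of score at least $|\kappa|(1-C_1\lambda^{-4})$, for some constant $C_1$. Conversely, any candidate with such a score has $\max_j|c_j|^2\ge(1-C\lambda^{-4})\|c\|^2$. It is therefore within $C\lambda^{-2}$ of some $v_j$, up to phase.

Two such candidates have an inner product of modulus $1-o(1)$ if they belong to the same user, and $o(1)$ otherwise. The scan thus keeps exactly one per user before it reaches any lower score. ∎

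*Proof of Theorem 3.* The Stiefel case is Lemma 11. Consider the QPSK model, and let $h_j$ be column $j$ of $H$. By (F2), $\|H^HH/M-I\|\le\varepsilon$.

The combiner of user $k$ from either half satisfies $\operatorname{dist}(\hat h,h_k/\sqrt M)\le C\lambda^{-2}$. Along time this is Lemma 11. Along antennas it follows from Lemma 11 and
$$\frac{Y'\bar w}{\sqrt{Mp}}=\frac{H}{\sqrt M}\,D\,\overline{V^Hw}+O(\varepsilon).$$

Put $c_j=d_j\hat h^Hh_j/\sqrt M$. Then $|c_k|=d_k+O(\lambda^{-2})$ and $\sum_{j\ne k}|c_j|^2\le C\lambda^{-4}$. The output at column $t$ is
$$\frac{\hat h^HY_{:,t}}{\sqrt M}=c_kX_{kt}+\sum_{j\ne k}c_jX_{jt}+\frac{\sigma\hat h^HZ_{:,t}}{\sqrt M}.\tag{17}$$
For $t$ in the other half, $X_{:,t}$ and $Z_{:,t}$ are independent of $(H,\hat h)$. By Hoeffding's inequality and (3), the last two terms are w.h.p. $O(1/\lambda)$.

The header symbols are not random, so we use a symmetry. Let $\omega_j$ be independent uniform QPSK symbols. The substitution $(h_j,X_{j,:})\mapsto(\omega_jh_j,\bar\omega_jX_{j,:})$ preserves the joint law of the channel and the payload data. It leaves $Y$ and $\hat h$ unchanged and sends $c_j$ to $\omega_jc_j$. Hoeffding's inequality over the $\omega_j$ gives the same bound in (17) for header columns.

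After phase alignment, the coefficients $c_k$ from the two halves differ by $O(\lambda^{-2})$. Every output of user $k$ is therefore $d_ke^{i\phi_k}$ times the transmitted symbol plus $O(1/\lambda)$, with one common phase $\phi_k$. Division by the reference output and rounding recover the payload and the ID exactly. The total failure probability is $O(K^{-2})\le K^{-1}$. ∎

*Proof of Corollary 4.* Take $\lambda=\ln K$, $\eta=\min\{1,\sqrt n/(A_0K\lambda^{30})\}$ and $B=A_0K\eta$. Since $n\ge N\ge K\lambda^{200}$, we have $\eta\ge K^{-1/2}$. The inequality $n\ge\lambda^{60}B^2$ holds by construction. Finally,
$$\lambda^{60}B/\eta^2=\max\{A_0K\lambda^{60},\ A_0^2K^2\lambda^{90}/\sqrt n\}\le N.\qquad∎$$

### E. Proof of Theorem 6

Given an instance with $K'$ users of gain $1$, set $K=\lceil K'^{\,3/2}\rceil$. Simulate $K-K'$ independent users with gains $1+j/K$, for $j=1,\dots,K-K'$, and add their signals to $Y$.

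The result has exactly the law (1). An interval of length $K^{-1/3}$ contains at most $K'+K^{2/3}+1\le3K^{2/3}$ gains, so the assumed receiver applies. Run it, and delete one output row matching each simulated row up to phase. The remaining rows solve the original instance, and $M=T=\lceil K^\gamma\rceil=O(K'^{\,3\gamma/2})$. ∎

### F. Proof of Theorem 7

We use a dual certificate, as in [17]. We build it by expanding a four-point correlation in pair correlations, a device from statistical physics (compare [18]).

**Step 1: Reduction to equal gains.** Given the gains, $\mathbb E[\bar f\tau]$ and $\mathbb E|f|^2$ are polynomials of degree at most $2\nu$ in each $d_k$. Their averages depend only on the first $2\nu$ moments of the gain law. By Carathéodory's theorem, we may assume that this law has at most $2\nu+1$ atoms. Condition on the gains, which divide the users into at most $2\nu+1$ classes.

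Expand $X_{k1}\bar X_{k2}X_{k3}\bar X_{k4}$ into 16 terms. Up to a unimodular constant, each is a product $\psi_k$ of one real coordinate of each of the four symbols.

Fix one term and one class, with $b$ users. Condition also on the noise and on all other classes. With $S=\sqrt{M+T}$ and $A=(C\nu)^{11}$, we shall prove
$$\Big|\mathbb E\Big[\bar f\sum_{k\in\text{class}}\psi_k\Big]\Big|\le A\sqrt{2S}\,(\mathbb E|f|^2)^{1/2}.\tag{18}$$
Averaging (18) and summing over terms and classes gives $|\mathbb E\bar f\tau|^2\le(C\nu)^{24}(S/K)\,\mathbb E|f|^2$, which implies the theorem. If $b<2AS$, then (18) follows from Cauchy–Schwarz. Assume therefore that $b\ge2AS\ge2\nu$.

**Step 2: The certificate.** View the channel and data of one user as $M+T$ independent *sites* $w_i\in\mathbb R^2$. Each is symmetric and sub-Gaussian, with covariance $I/2$. Call the four sites that occur in $\psi$ *marked*.

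We define features $\varphi_e$ as follows. For two distinct sites $i,j$, take the four products $2w_i^{(a)}w_j^{(a')}$ and regard them as edges from $i$ to $j$. At each site, take an orthonormal basis in $L^2$ of the centered quadratic forms in $w_i$, and regard these as loops. The features are centered, orthonormal and uniformly sub-exponential.

Let $\Phi_e$ be the sum of $\varphi_e$ over the users of the class. Under our conditioning, $f$ is a polynomial of degree at most $\nu$ in $\Phi$.

For small $t=(t_e)$, put
$$\mathcal Z(t)=\mathbb Ee^{t\cdot\varphi},\qquad c_e(t)=\frac{\mathbb E[\varphi_ee^{t\cdot\varphi}]}{\mathcal Z(t)},\qquad\Psi(t)=\frac{\mathbb E[\psi e^{t\cdot\varphi}]}{\mathcal Z(t)}.$$
Since $c(t)=t+O(\|t\|^2)$, there is a unique power series $\mathcal F(c)=\sum_Ga_Gc^G$ with $\Psi=\mathcal F\circ c$. Here $G$ ranges over multisets of edges.

For $G$ with $j\le\nu$ edges, assign its edges to distinct users of the class and multiply the corresponding features. Let $\chi_G$ be the average of this product over all assignments. The $\chi_G$ are orthogonal, and
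$$\mathbb E\chi_G^2\le(2j/b)^j,\qquad\mathbb E[e^{t\cdot\Phi}\chi_G]=\mathcal Z(t)^bc(t)^G.$$

Set $h=\sum_{|G|\le\nu}a_G\chi_G$. Then $\mathbb E[e^{t\cdot\Phi}(\psi_k-h)]=O(\|t\|^{\nu+1})$. Differentiating at $0$ shows that $\mathbb E[\bar f\psi_k]=\mathbb E[\bar fh]$ for each $k$ in the class. It remains to prove $\mathbb Eh^2\le2A^2/b^2$.

**Step 3: Which graphs occur.** Let $\deg_i$ be the degree of a monomial at site $i$, with loops counted twice. By the symmetry $w_i\mapsto-w_i$, if $a_G\ne0$ then marked sites have odd degree in $G$ and unmarked sites have even degree. We claim that no unmarked site has degree $2$.

Fix an unmarked site $i$. Write $\equiv$ for equality of power series modulo monomials with $\deg_i\ge4$. The part of $t\cdot\varphi$ that involves $w_i$ is $\langle l,w_i\rangle$ plus loop terms, where $l$ is linear in the other sites. Since $w_i$ is symmetric and the loops are centered,
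$$\mathbb E_{w_i}\exp(\langle l,w_i\rangle+\text{loops})\equiv1+\|l\|^2/4\equiv\exp(\|l\|^2/4).$$

The quadratic form $\|l\|^2/4$ is a constant plus a combination of features that do not touch $i$. Absorb it into new couplings $t'$, which vanish on all edges at $i$. Then $\Psi(t)\equiv\Psi(t')$, and $c_e(t)\equiv c_e(t')$ for edges not at $i$. For edges at $i$, $c_e(t')=0$.

Let $\mathcal F_0$ be $\mathcal F$ with the variables at $i$ set to zero. We obtain
$$\mathcal F(c(t))=\Psi(t)\equiv\Psi(t')=\mathcal F(c(t'))\equiv\mathcal F_0(c(t)).$$

Substituting $c(t)$ for $c$ cannot lower $\deg_i$. Indeed, if $e$ touches $i$, then every monomial of $c_e(t)$ has positive degree at $i$, of the same parity as that of $e$. The substitution also preserves the terms of lowest total degree.

Suppose that the part of $\mathcal F-\mathcal F_0$ with $\deg_i\le3$ were nonzero. Its terms of lowest total degree would then survive the substitution, contradicting the last display. This proves the claim.

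Consequently, if $a_G\ne0$, and $G$ has $j$ edges and touches $v$ unmarked sites, then $2j\ge4+4v$. Thus $j\ge2$ and $v\le(j-2)/2$.

**Step 4: Size of the coefficients.** The coefficient $a_G$ can be computed in the subsystem on the $v+4$ sites of $G$, because couplings supported there give $c_e=0$ on all other edges. This subsystem has $P\le Cj^2$ features.

For complex $t$ with $\|t\|_1$ below a small constant, sub-exponential tails bound $\Psi$ and all third derivatives of $\log\mathcal Z$ by $C$. The Jacobian of $c(t)-t$ then has absolute row sums at most $CP^2\|t\|_\infty$. These are at most $1/2$ on a polydisc of radius $\rho=1/(CP^2)$.

By the contraction principle, $c$ has a holomorphic inverse on the polydisc of radius $\rho/2$, and $|\mathcal F|\le C$ there. Cauchy's estimate gives $|a_G|\le C(2/\rho)^j\le(Cj)^{4j}$.

By Step 3, at most $(Cj)^{2j}S^{j-2}$ graphs with $j$ edges have a nonzero coefficient. Therefore
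$$\mathbb Eh^2\le\sum_{j=2}^\nu(Cj)^{11j}\frac{S^{j-2}}{b^j}\le\frac{A^2}{b^2}\sum_{j\ge2}\Big(\frac{AS}{b}\Big)^{j-2}\le\frac{2A^2}{b^2}.$$
This proves (18). ∎
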